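\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cx}{C_{\widehat{\mathbf x}}}
\newcommand{\fn}[1]{\|#1\|_{\rm f}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diag}{\operatorname{diag}}

\title[Blind deconvolution from few observations]{Blind Deconvolution of Nonstationary Graph Signals from a Nearly Minimal Number of Observations}
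\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many noisy observations are needed to estimate an unknown shift-invariant graph channel, up to a global sign, when the source has a known covariance and finite kurtosis at each frequency. The guarantee of Zare, Shi and Sun for this problem is governed by the weakest nonzero spectral correlation of the source. We show that the sample size is governed instead by the factorization norm and the row norms of the off-diagonal part of the spectral correlation matrix and of its cuts. We construct a polynomial-time estimator and prove a lower bound for all estimators. For every well-conditioned correlation matrix the two bounds agree up to a power of $\log N$, where $N$ is the order of the graph. For every nonsingular one they agree up to constants at high accuracy. In one example, the sufficient sample size drops from polynomial to polylogarithmic in $N$.
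\end{abstract}

\maketitle

\section{Introduction}

Data on a network often reach an observer only after the network has distorted them, and graph signal processing (GSP) models this distortion by a graph filter \cite{Ortega2018}. This paper concerns the observations
\begin{equation}\label{model}
\mathbf y_m=\mathbf H\mathbf x_m+\mathbf n_m,\qquad 1\le m\le M,
\end{equation}
on a graph of order $N$. The channel $\mathbf H$ is shift-invariant and unknown, the noises $\mathbf n_m$ are white with unknown variance, and the observer knows the covariance of the nonstationary sources $\mathbf x_m$ but not their distribution. We ask how large $M$ must be to recover every frequency response of $\mathbf H$ with relative error $\epsilon$, up to one global sign, with probability $1-\delta$.

Blind identification of graph filters has been studied for sparse sources in \cite{Segarra2017,Ye2024}. Known nonstationary input covariances are used in \cite{Shafipour2018}, which gives identifiability conditions and algorithms for symmetric filters. Covariance fitting is also a standard way to calibrate the gains of a sensor array \cite{Wijnholds2009}. The closest work, and the only finite-sample guarantee we know in the present setting, is that of Zare, Shi and Sun \cite{Zare2025}. They solve a quadratic system for each pair of correlated frequencies and then propagate signs along a spanning tree. Their main result \cite[Theorem 3.4]{Zare2025} asks for a sample of size of order
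\begin{equation}\label{old}
C_0D_0^2\,\epsilon^{-2}\delta^{-1}.
\end{equation}
Here $1/D_0$ is the smallest nonzero absolute correlation between two frequencies of the source. The constant $C_0$ controls all entries of the empirical covariance at once; a union bound over their entrywise estimates gives $C_0$ of order $N^2$.

Recovering the signs resembles binary synchronization on a graph, where exact recovery is described by degrees, spectral gaps and cut sizes \cite{Abbe2014,Chen2016}. Those results assume independent errors on different edges. In \eqref{model} all pairwise products come from the same heavy-tailed samples, and the answer is different. The required sample size is not even determined by the absolute values of the correlations; see Section \ref{pattern.sec}.

We show that, with constants depending only on the kurtosis and the dynamic range, a sample of size
\begin{equation}\label{new}
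\min\Big\{D_0^2,\frac{\log^{21}(2N)}{\tau_+^2}\Big\}\log\frac N\delta
+\frac{\log(1/\delta)}{\Phi_+(\epsilon\bA)^2}+\frac{\log(N/\delta)}{\epsilon^2}
\end{equation}
suffices for a polynomial-time estimator; see Theorem \ref{main.thm}. Here $\bA$ is the off-diagonal part of the spectral correlation matrix, $\Phi_+$ is the larger of a factorization norm and a normalized squared row norm, and $\tau_+$ is the minimum of $\Phi_+$ over the cuts of $\bA$. The quantity \eqref{new} is always $O(D_0^2\epsilon^{-2}\log(N/\delta))$, and it can be exponentially smaller than \eqref{old}. Theorem \ref{lower.thm} gives a lower bound for each individual nonsingular source covariance. When the correlation matrix is well conditioned, it matches the last two terms of \eqref{new} up to constants and the first up to a power of $\log N$. We have not optimized that power or the constants, which are too large for practical use.

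The proofs use several known ideas. These are medians of means, truncation and rare-event lower bounds from heavy-tailed estimation \cite{Bubeck2013,Devroye2016}, Bor\r uvka's merging of components \cite{Nesetril2001}, power iteration with noise \cite{Hardt2014}, and the comparison of random walks through entropy increments \cite{Benjamini2015}. The main new step combines the last three to recover the signs exactly when only a second-moment bound is available for each cut separately.

Section \ref{prelim.sec} collects notation and tools. Section \ref{main.sec} constructs the channel estimate, proves the lower bound and reconstructs the sources. Section \ref{demo.sec} evaluates the bounds on three examples. The appendix proves the estimate for empirical covariances on which the construction rests.

\section{Preliminaries in graph signal processing and estimation}\label{prelim.sec}

Throughout, $N\ge2$ and $V_N=\{1,\ldots,N\}$.

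\begin{enumerate}
\item \textit{Graph Fourier transform}: Fix a real symmetric graph shift $\mathbf S=\mathbf U\boldsymbol\Lambda\mathbf U^\top$ with distinct eigenvalues, where $\mathbf U$ is orthogonal. The graph Fourier transform (GFT) of $\mathbf x$ is $\widehat{\mathbf x}=\mathbf U^\top\mathbf x$.

\item \textit{Shift-invariant channel}: A channel commuting with $\mathbf S$ has the form $\mathbf H=\mathbf U\diag[\gamma(1),\ldots,\gamma(N)]\mathbf U^\top$. The numbers $\gamma(i)$ are its frequency responses.

\item \textit{Vectors}: We write $\mathbf e_i$ for the standard basis, $\one$ for the all-one vector and $\circ$ for the entrywise product. For a probability vector $q$, put $\|v\|_q=(\sum_jq_jv_j^2)^{1/2}$. For a random scalar or vector $X$, put $\|X\|_{L^2}=(\E\|X\|_2^2)^{1/2}$.

\item \textit{Matrix norms}: Let $r(\bB)$ be the largest Euclidean norm of a row or a column of $\bB$. The factorization norm $\fn{\bB}$, usually called the $\gamma_2$ norm, is the least $t$ such that $B_{ij}=\langle\mathbf a_i,\mathbf a_j'\rangle$ for some vectors with $\|\mathbf a_i\|_2^2,\|\mathbf a_j'\|_2^2\le t$. It is at least $\max|B_{ij}|$ and does not increase on passing to a submatrix. Semidefinite duality gives \cite{Lee2008}
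\begin{equation}\label{dual}
\fn{\bB}=\max_{p,q,\mathbf O}\ \sum_{i,j}\sqrt{p_iq_j}\,O_{ij}B_{ij},
\end{equation}
where $p,q$ are probability vectors and $\mathbf O$ has operator norm at most one. We count solving this semidefinite program as a polynomial-time step.

\item \textit{Medians}: Let $\nu$ be odd and let $X_1,\ldots,X_\nu$ be independent with $\|X_k-a\|_{L^2}\le\omega$. Chebyshev's inequality and a union bound over the subsets of size $(\nu+1)/2$ give
\begin{equation}\label{median}
\Pr\big(|\operatorname{median}(X_1,\ldots,X_\nu)-a|\ge x\big)\le(2\omega/x)^\nu,\qquad x>0.
\end{equation}

\item \textit{Entropy}: A probability vector $\pi$ on $V_N$ has entropy $\Ent(\pi)=-\sum_i\pi(i)\log\pi(i)$ in $[0,\log N]$. For a mixture $\pi'=\sum_jq_j\pi_j$, Pinsker's inequality gives
\begin{equation}\label{entropy}
\Ent(\pi')-\sum_jq_j\Ent(\pi_j)=\sum_jq_j\operatorname{KL}(\pi_j\,\|\,\pi')\ge\frac12\sum_jq_j\|\pi_j-\pi'\|_1^2.
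\end{equation}
\end{enumerate}

\section{Channel estimation and blind reconstruction}\label{main.sec}

Let $[\Cx(i,j)]_{i,j\in V_N}$ be the covariance matrix of the GFT of the source, and set
\[
\xi_i=\widehat x(i)/\sqrt{\Cx(i,i)},\qquad g_i=\gamma(i)\sqrt{\Cx(i,i)},\qquad s_i=\operatorname{sgn}g_i.
\]
Then $\widehat y(i)=g_i\xi_i+\widehat n(i)$. The covariance $\bC$ of $\xi$ is the \emph{spectral correlation matrix}. Denote its extreme eigenvalues by $\lambda_-\le1\le\lambda_+$, and put $\bA=\bC-\bI$. The \emph{source graph} on $V_N$ has an edge $\{i,j\}$ whenever $A_{ij}\ne0$.

\begin{assumption}\label{ass}
The numbers $K\ge9$ and $b\ge2$ are given.
\begin{itemize}
\item[(i)] The sources are i.i.d.\ with zero mean and known covariance, and $\E\xi_i^4\le K$ for all $i$.
\item[(ii)] The source graph is connected.
\item[(iii)] The channel is real and shift-invariant, with $1\le|g_i|\le b$ for all $i$.
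\item[(iv)] The noises are i.i.d.\ $\mathcal N(\mathbf 0,\sigma^2\bI)$ and independent of the sources, with unknown $\sigma\in[0,b]$.
\end{itemize}
\end{assumption}

After a change of units, every model covered by \cite[Theorem 3.4]{Zare2025} satisfies Assumption \ref{ass} for some $K$ and $b$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $K$ and $b$. In a hypothesis $M\gtrsim\cdots$, the constant is taken large enough.

For $0<\epsilon,\delta\le1/4$, let $M^*(\epsilon,\delta)$ be the least $M$ for which some estimator $\gamma_M$ achieves
\begin{equation}\label{goal}
\min_{s_0\in\{-1,1\}}\ \max_{i\in V_N}\frac{|\gamma_M(i)-s_0\gamma(i)|}{|\gamma(i)|}\le\epsilon
\end{equation}
with probability at least $1-\delta$ in every model that satisfies Assumption \ref{ass} with the given source covariance. We describe $M^*$ by means of
\begin{equation}\label{Phi}
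\Phi_\pm(\bB)=\max\Big\{\fn{\bB},\frac{r(\bB)^2}{\lambda_\pm}\Big\}
\quad\text{and}\quad
\tau_\pm=\min_{\emptyset\ne S\subsetneq V_N}\Phi_\pm(\bA[S,S^c]),
\end{equation}
where $\bA[I,J]$ is the submatrix with rows in $I$ and columns in $J$. The quantities $\Phi_-$ and $\tau_-$ are used only when $\lambda_->0$. Let $D_*\le D_0$ be the least number such that the edges with $|A_{ij}|\ge1/D_*$ connect $V_N$. Then
\begin{equation}\label{basic}
D_*^{-1}\le\tau_+\le\min\{1,\Phi_+(\bA)\},\qquad
\Phi_\pm(t\bB)\ge t^2\Phi_\pm(\bB)\quad(0<t\le1).
\end{equation}
The bound $\tau_+\le1$ holds because $\bC$ is a Gram matrix of unit vectors and $\bC^2\preceq\lambda_+\bC$. The other bounds follow from the definitions.

Our estimator works with guesses of the magnitudes $|g_i|$. A \emph{trial vector} is any $\bar g\in[1,\infty)^N$. We associate with it
\[
h_i=|g_i|/\bar g_i\quad\text{and}\quad\boldsymbol\Delta=\diag[s_ih_i],
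\]
and call it \emph{$\theta$-accurate} if $\|h-\one\|_\infty\le\theta$. Vectors and diagonal matrices are restricted to subsets of $V_N$ when the context requires it. A \emph{batch} is a group of $m_0$ observations. The following proposition is proved in the appendix.

\begin{prop}\label{bilinear.prop}
Let $\bB=\bA[I,J]\ne\mathbf 0$ and $0<\omega\le1$. From $\bC,I,J,\omega$ one can compute a probability vector $q$ on $J$ and a matrix $\bF\in\R^{I\times J}$ such that
\begin{equation}\label{F}
\one^\top\bF=q^\top\quad\text{and}\quad|u^\top\bF v|\le\|u\|_\infty\|v\|_q\quad\text{for all }u,v.
\end{equation}
From a trial vector and a batch of size $m_0\gtrsim\Phi_+(\omega\bB)^{-2}$, one can compute a matrix $\widetilde\bF$ such that
\begin{equation}\label{Ftilde}
\big\|u^\top(\widetilde\bF-\boldsymbol\Delta\bF\boldsymbol\Delta)v\big\|_{L^2}\le\omega\|u\|_\infty\|v\|_q\quad\text{for all fixed }u,v.
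\end{equation}
\end{prop}

For a $\theta$-accurate trial vector with $\theta\le1$, \eqref{F} implies
\begin{equation}\label{perturb}
|h^\top\bF(h\circ v)-q^\top v|\le|(h-\one)^\top\bF(h\circ v)|+|\one^\top\bF((h-\one)\circ v)|\le3\theta\|v\|_q.
\end{equation}

\subsection{Magnitudes of the frequency responses}

Since $\E\widehat y(i)^2=g_i^2+\sigma^2$, the magnitudes follow once $\sigma^2$ is known. We scan through candidate values of $\sigma^2$ from below. A candidate that is too small is rejected whatever signs accompany it, so the signs need only be correct near the true value.

A \emph{sign routine} takes a trial vector and a sample, and returns a vector in $\{-1,1\}^N$. Fix one, let $0<\theta\le1/4$, and set $t=\theta/(11b^2)$. Split the observations into three parts of size $\lfloor M/3\rfloor$.

From the first part, compute a median $\widetilde v_i$ of batch means of $\widehat y(i)^2$. For the integers $0\le k\le b^2/t$, define trial vectors by
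\[
\bar g_i^{(k)}=\max\{1,\widetilde v_i-kt\}^{1/2}.
\]
Let $\widetilde s^{(k)}$ be the output of the sign routine on $\bar g^{(k)}$ and the second part. Divide the third part into an odd number $\nu$ of batches. Apply Proposition \ref{bilinear.prop} to each batch with $\bB=\bA$, $\omega=t/4$ and trial vector $\bar g^{(k)}$, and let $\widetilde f_k$ be the median of the $\nu$ values of $(\widetilde s^{(k)})^\top\widetilde\bF\widetilde s^{(k)}$. Let $k_*$ be the least $k$ with $\widetilde f_k\ge1-4t$, or $0$ if there is none. Our estimates are
\begin{equation}\label{estimator}
\gamma_M(i)=\widetilde s_i^{(k_*)}\bar g_i^{(k_*)}\big/\sqrt{\Cx(i,i)}\quad\text{and}\quad\sigma_M^2=k_*t.
\end{equation}

\begin{prop}\label{magnitude.prop}
Suppose that for each fixed $\theta$-accurate trial vector the sign routine returns $\pm s$ with probability at least $1-\delta/(63b^2)$. If
\[
M\gtrsim\theta^{-2}\log(N/\delta)+\Phi_+(\theta\bA)^{-2}\log(1/\delta),
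\]
then with probability at least $1-\delta$ the estimates \eqref{estimator} satisfy \eqref{goal} with $\epsilon=\theta$, and $|\sigma_M^2-\sigma^2|\le2\theta$.
\end{prop}

\begin{proof}
We have $\E\widehat y(i)^4\lesssim1$. By \eqref{median}, $O(\log(N/\delta))$ batches of size $O(t^{-2})$ ensure that
\begin{equation}\label{variance}
|\widetilde v_i-g_i^2-\sigma^2|\le t\quad\text{for all }i
\end{equation}
with probability at least $1-\delta/3$. Condition on a first part for which this holds. Put $k_0=\lfloor\sigma^2/t\rfloor$ and write $k=k_0-l$ for $k\le k_0$. Then $|(\bar g_i^{(k)})^2-g_i^2|\le(l+2)t$. Since $\bar g_i^{(k)},|g_i|\ge1$,
\begin{equation}\label{close}
\big|\bar g_i^{(k)}-|g_i|\big|\le(l+2)t/2.
\end{equation}
For $l<20b^2$ the right side is at most $\theta$, so $\bar g^{(k)}$ is $\theta$-accurate. There are at most $21b^2$ such indices. With probability at least $1-\delta/3$ we therefore have $\widetilde s^{(k)}=\pm s$ for all of them. Condition on such a second part.

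By \eqref{Ftilde}, each of the $\nu$ values defining $\widetilde f_k$ is within $t/4$ in $L^2$ of
\[
f_k=(\boldsymbol\Delta\widetilde s^{(k)})^\top\bF(\boldsymbol\Delta\widetilde s^{(k)}),
\]
where $\boldsymbol\Delta$ and $h$ refer to $\bar g^{(k)}$. For $l=0$, \eqref{close} and \eqref{perturb} with $v=\one$ give $f_{k_0}=h^\top\bF h\ge1-3t$. Hence $\Pr(\widetilde f_{k_0}<1-4t)\le2^{-\nu}$.

For $l\ge20b^2$ we have $(\bar g_i^{(k)})^2\ge g_i^2+(l-1)t$ and $lt\le b^2$. For any value of $\widetilde s^{(k)}$, \eqref{F} then gives
\[
f_k\le\|h\|_\infty^2\le1-\frac{(l-1)t}{2b^2}\le1-4t-\frac{lt}{4b^2}.
\]
By \eqref{median}, the probability that $\widetilde f_k\ge1-4t$ for one of these indices is at most $\sum_{l\ge20b^2}(2b^2/l)^\nu\le40b^210^{-\nu}$ when $\nu\ge3$.

Choose $\nu\asymp\log(1/\delta)$ so that $2^{-\nu}+40b^210^{-\nu}\le\delta/3$. The third part is large enough, because $\Phi_+(t\bA/4)\gtrsim\Phi_+(\theta\bA)$ by \eqref{basic}. Outside the exceptional events, $0\le k_0-k_*<20b^2$. Now \eqref{close} gives \eqref{goal}, and $|\sigma_M^2-\sigma^2|\le(20b^2+1)t\le2\theta$.
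\end{proof}

\subsection{Signs of the frequency responses}

One sign routine is the spanning tree method of \cite{Zare2025}, with medians of means in place of means. Take a spanning tree whose edges satisfy $|A_{ij}|\ge1/D_*$. On such an edge, $\widehat y(i)\widehat y(j)$ has mean $g_ig_jA_{ij}$ and second moment $O(1)$. By \eqref{median}, all the products $s_is_j$ along the tree are found with probability $1-\delta$ from
\begin{equation}\label{tree}
O\big(D_*^2\log(N/\delta)\big)
\end{equation}
observations. We now construct a routine that succeeds even when no single edge carries enough information. Set
\[
T=\lceil\log_2N\rceil+1,\quad\zeta=\frac1{20\sqrt T},\quad T_1=3200T^2,\quad L=TT_1,\quad\eta=\frac1{80L}.
\]
These values satisfy
\begin{equation}\label{parameters}
T_1\zeta^2/8=T>\log N,\qquad2T_1\eta\le\zeta/2,\qquad100\zeta^2=1/(4T).
\end{equation}
Until the end of the proof of Proposition \ref{sign.prop}, the trial vector is fixed and $\eta/8$-accurate, and the batch size satisfies $m_0\gtrsim\eta^{-4}\tau_+^{-2}$.

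A \emph{relay} for a vertex $i$ is a pair $(q,w)$, where $q$ is a known probability vector on $V_N$ and $w$ is a known $\R^N$-valued function of one batch, such that
\begin{equation}\label{relay}
\Big\|\sum_j(s_iw_js_j-q_j)v_j\Big\|_{L^2}\le\eta\|v\|_q\quad\text{for all }v\in\R^N.
\end{equation}
In that case $(q,s_ls_iw)$ is a relay for $l$ as soon as $s_ls_i$ is known. If the random scalars or vectors $X_j$ are independent of the batch, then conditioning on them and summing over coordinates gives
\begin{equation}\label{relay2}
\Big\|\sum_j(s_iw_js_j-q_j)X_j\Big\|_{L^2}\le\eta\max_j\|X_j\|_{L^2}.
\end{equation}

\begin{lem}\label{relay.lem}
Let $i\in S\subsetneq V_N$, and suppose that $s_is_l$ is known for all $l\in S$. For any division of $S^c$ into two parts, one can compute a relay $(q,w)$ for $i$ with $q$ supported in one of the parts.
\end{lem}

\begin{proof}
Apply Proposition \ref{bilinear.prop} to $\bA[S,S^c]$ with $\omega=\eta/8$, which \eqref{basic} permits. Call the resulting probability vector $q^0$, and put $w_j^0=\sum_{l\in S}s_is_l\widetilde F_{lj}$ for $j\in S^c$. Then $\sum_js_iw_j^0s_jv_j=s^\top\widetilde\bF(s\circ v)$. By \eqref{Ftilde} and \eqref{perturb}, the pair $(q^0,w^0)$ satisfies \eqref{relay} with $\eta/2$ in place of $\eta$.

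One of the two parts, say $J$, has $q^0$-mass $a\ge1/2$. Restrict $q^0$ and $w^0$ to $J$, divide both by $a$, and extend by zero to obtain $(q,w)$. Applying the bound for $(q^0,w^0)$ to the restriction of $v/a$ to $J$ gives an error of at most $\eta\|v\|_q/(2\sqrt a)\le\eta\|v\|_q$.
\end{proof}

The algorithm maintains a partition of $V_N$ into \emph{blocks}, within which the relative signs have been determined. Each vertex $i$ also carries a probability vector $\pi_i$, a status (\emph{active} or \emph{retired}), and a \emph{probe} $\bP_i$.

A probe is a stored formula. After $d$ stages it is a known $\R^N$-valued function of $d$ batches, and all probes take the same $d$ batches as arguments. In the expression $\sum_jw_j\bP_j$, the function $w$ acts on an additional batch, the $(d+1)$st. Expectations and $L^2$ norms of probes always refer to their evaluation on new independent batches, with the formulas held fixed. Let $\Pi$ be the projection onto the Euclidean unit ball of $\R^N$, and put $\nu_1=\lceil2\zeta^{-4}\log(2NLT/\delta)\rceil$.

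The idea is that averaging through a relay must raise the entropy of $\pi_i$, shorten the probe, or reveal a relative sign. The entropy cannot exceed $\log N$. The probes cannot keep shrinking either, because averaging nearly preserves their components along the unknown vector $s$. So all the signs must be revealed.

\medskip
\noindent\textbf{Algorithm 1} (Sign recovery by averaging and merging).

\noindent INPUT: The matrix $\bC$, a trial vector and the observations.

\noindent ALGORITHM: Start with singleton blocks and the constant probes $\bP_i=\mathbf e_i$. Stop as soon as one block remains. Repeat the following \emph{epoch} $T$ times.
\begin{itemize}
\item[(i)] Make every vertex active, and set $\pi_i=\mathbf e_i$ and $\bP_i^0=\bP_i$.

\item[(ii)] For $k=1,\ldots,T_1$, perform a \emph{stage}: declare all blocks open, run $T$ rounds, and then update.

\smallskip\noindent
\emph{Round.} For each open block $S$, choose $i\in S$. By Lemma \ref{relay.lem}, take a relay $(q,w)$ for $i$ supported on vertices of $S^c$ of a single status. Put $\pi'=\sum_jq_j\pi_j$ and $\bP'=\sum_jw_j\bP_j$.
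\begin{itemize}
\item[(a)] If that status is retired, close $S$ as retired.
\item[(b)] If it is active and $\Ent(\pi')\ge k\zeta^2/8$, close $S$ as active.
\item[(c)] Otherwise choose $j$ in the support of $q$ that minimizes $\|\pi_j-\pi'\|_1$. Let $\bar Y$ be the average of $\nu_1$ independent evaluations of $Y=\langle\Pi\bP',\Pi\bP_j\rangle$, on batches not used in earlier rounds. If $|\bar Y|>4\zeta^2$, declare $s_is_j=\operatorname{sgn}\bar Y$ and link $S$ to the block of $j$. If not, close $S$ as retired.
\end{itemize}
A block that is closed stores $i$, $(q,w)$ and the new status; the data of its vertices are not yet changed. At the end of the round, merge blocks along the links. A merged block that contains a closed block is closed and inherits what that block stores.

\smallskip\noindent
\emph{Update.} Simultaneously for all vertices $l$, give $l$ the status stored by its block and, with the stored $i$ and $(q,w)$, set
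\[
\pi_l\leftarrow\sum_jq_j\pi_j,\qquad\bP_l\leftarrow s_ls_i\sum_jw_j\bP_j.
\]

\item[(iii)] Replace each probe $\bP_i$ by the function equal to $2\bP_i$ when $\|\bP_i\|_2\le1/2$ and to $\mathbf 0$ otherwise.
\end{itemize}
\noindent OUTPUT: The signs of the single remaining block. If contradictory signs are declared, or several blocks remain after $T$ epochs, return arbitrary signs.

\begin{prop}\label{sign.prop}
For any $\eta/8$-accurate trial vector, $O(\tau_+^{-2}\log^{21}(2N)\log(N/\delta))$ observations suffice for Algorithm 1 to return $\pm s$ with probability at least $1-\delta$.
\end{prop}

\begin{proof}
Observations are used only in (c). There are at most $LT$ rounds, and each needs at most $\nu_1L$ batches, which its blocks share. Since $L\asymp T^3$, $\nu_1\lesssim T^2\log(N/\delta)$, and $m_0\asymp T^{12}\tau_+^{-2}$ suffices, the total $L^2T\nu_1m_0$ is as claimed.

Given the earlier rounds, each $Y$ is a fixed function with values in $[-1,1]$. Hoeffding's inequality gives $\Pr(|\bar Y-\E Y|>\zeta^2)\le2\exp(-\nu_1\zeta^4/2)$. There are at most $NLT$ tests, so with probability at least $1-\delta$,
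\begin{equation}\label{test}
|\bar Y-\E Y|\le\zeta^2\quad\text{in every execution of (c)}.
\end{equation}
We fix a run for which \eqref{test} holds and show that its output is correct.

\smallskip
\emph{Step 1: all blocks are closed before each update.} In a round, every open block is either closed or linked to another block. A block that is open after the round is therefore a union of at least two previously open blocks. Since $N2^{-T}<1$, no open block survives $T$ rounds, unless the algorithm has stopped.

\smallskip
\emph{Step 2: all declared signs are correct.} Fix an epoch, assume that all earlier declarations are correct, and put
\[
\bZ(\pi)=\sum_j\pi(j)s_j\bP_j^0.
\]
We always have $\|\bP_j^0\|_2\le1$. Hence $\|\bZ(\pi)\|_2\le1$ and $\|\bZ(\pi)-\bZ(\pi')\|_2\le\|\pi-\pi'\|_1$. We prove by induction on $k$ that the declarations of the first $k$ stages are correct and that, after these stages,
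\begin{align}
\|s_i\bP_i-\bZ(\pi_i)\|_{L^2}&\le2k\eta&&\text{for all }i,\label{I1}\\
\Ent(\pi_i)&\ge k\zeta^2/8&&\text{for active }i,\label{I2}\\
\|\bZ(\pi_i)\|_{L^2}&\le4\zeta&&\text{for retired }i.\label{I3}
\end{align}
This is clear for $k=0$. Consider a block $S$ in some round of stage $k$, and suppose that all declarations of previous rounds are correct. Then $(q,w)$ is indeed a relay for $i$. Apply \eqref{relay2} with $X_j=s_j\bP_j$. Together with \eqref{I1} for $k-1$, it gives
\begin{equation}\label{step}
\|s_i\bP'-\bZ(\pi')\|_{L^2}\le2(k-1)\eta+\eta\big(1+2(k-1)\eta\big)\le2k\eta\le\zeta/2.
\end{equation}
In case (a), $\pi'$ satisfies \eqref{I3} by convexity. In case (b), it satisfies \eqref{I2}.

In case (c), the left side of \eqref{entropy} is less than $\zeta^2/8$, so the chosen vertex $j$ has $\|\pi_j-\pi'\|_1\le\zeta/2$. By \eqref{I1} and \eqref{step}, both $s_i\bP'$ and $s_j\bP_j$ are within $\zeta$ of $\bZ(\pi')$ in $L^2$. The same holds for their projections, because $\Pi$ is $1$-Lipschitz and fixes $\bZ(\pi')$. Put $a=\|\bZ(\pi')\|_{L^2}$. Since $\Pi$ is odd,
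\begin{equation}\label{positive}
s_is_j\E Y=\E\langle\Pi(s_i\bP'),\Pi(s_j\bP_j)\rangle\ge a^2-2a\zeta-\zeta^2=(a-\zeta)^2-2\zeta^2.
\end{equation}
By \eqref{test}, $s_is_j\bar Y\ge-3\zeta^2$. So if $|\bar Y|>4\zeta^2$, the declared sign is correct. If $|\bar Y|\le4\zeta^2$, then \eqref{test} and \eqref{positive} give $(a-\zeta)^2\le7\zeta^2$. Thus $a\le4\zeta$, and $\pi'$ satisfies \eqref{I3}.

It follows, round by round, that all declarations of stage $k$ are correct. At the update, each vertex $l$ receives $\pi_l=\pi'$ and $s_l\bP_l=s_i\bP'$ from a closed block. This proves \eqref{I1}--\eqref{I3} for $k$.

\smallskip
\emph{Step 3: truncation is rare.} After stage $T_1$ no vertex is active, by \eqref{I2} and \eqref{parameters}. So $\|\bP_i\|_{L^2}\le5\zeta$ by \eqref{I1} and \eqref{I3}. Just before (iii) we thus have
\begin{equation}\label{rare}
\Pr(\|\bP_i\|_2>1/2)\le100\zeta^2=1/(4T).
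\end{equation}

\smallskip
\emph{Step 4: the algorithm stops with one block.} When $e$ epochs and $d$ stages in total have been completed, put $X_i=2^{-e}\langle s,s_i\bP_i\rangle$. We claim that there are functions $G_i$ of the same $d$ batches with
\begin{equation}\label{hidden}
0\le G_i\le1,\qquad\E G_i\ge1-\frac e{4T},\qquad\|X_i-G_i\|_{L^2}\le2d\eta.
\end{equation}
Initially $X_i=G_i=1$. An update replaces $X_l$ by $\sum_js_iw_js_jX_j$, where $(q,w)$ is a relay for $i$. We replace $G_l$ by $\sum_jq_jG_j$. The first two properties persist, and by \eqref{relay2} the new distance is at most $2d\eta+\eta(1+2d\eta)\le2(d+1)\eta$. Step (iii) increases $e$ by one and multiplies $X_i$ by the indicator of $\{\|\bP_i\|_2\le1/2\}$. We multiply $G_i$ by the same indicator. The distance does not increase, and by \eqref{rare} the mean of $G_i$ falls by at most $1/(4T)$. This proves \eqref{hidden}.

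If all $T$ epochs were completed, \eqref{hidden} would give $\E X_i\ge3/4-2L\eta>1/2$. But $\|\bP_i\|_2\le1$ at that time, so $|X_i|\le2^{-T}\sqrt N<1/2$. Hence the algorithm stops earlier with a single block, and its signs are correct by Step 2.
\end{proof}

We can now state the main result.

\begin{thm}\label{main.thm}
Let the model \eqref{model} satisfy Assumption \ref{ass}, and let $0<\epsilon,\delta\le1/4$. There is a constant $c_1$, depending only on $K$ and $b$, such that the following holds whenever
\begin{equation}\label{upper}
M\ge c_1\bigg(\min\Big\{D_*^2,\frac{\log^{21}(2N)}{\tau_+^2}\Big\}\log\frac N\delta
+\frac{\log(1/\delta)}{\Phi_+(\epsilon\bA)^2}+\frac{\log(N/\delta)}{\epsilon^2}\bigg).
\end{equation}
One can compute $\gamma_M$ and $\sigma_M^2$, in time polynomial in $M$ and $N$, so that with probability at least $1-\delta$ there is $s_0\in\{-1,1\}$ with
\[
|\gamma_M(i)-s_0\gamma(i)|\le\epsilon|\gamma(i)|\quad\text{for all }i\in V_N,
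\qquad\text{and}\qquad|\sigma_M^2-\sigma^2|\le2\epsilon.
\]
\end{thm}

\begin{proof}
We apply Proposition \ref{magnitude.prop}, running the sign routine with failure probability $\delta/(63b^2)$. If $\lfloor M/3\rfloor$ meets the requirement \eqref{tree}, use the spanning tree routine and $\theta=\epsilon$.

Otherwise, for $c_1$ large, the minimum in \eqref{upper} is attained by its second entry. Use Algorithm 1 with the largest batch size that the sample allows, and take $\theta=\min\{\epsilon,\eta/8\}$. Proposition \ref{sign.prop} supplies the hypothesis on the sign routine. If $\theta=\eta/8$, then by \eqref{basic} the sample size required in Proposition \ref{magnitude.prop} is $O(\eta^{-4}\tau_+^{-2}\log(N/\delta))$, which the first term of \eqref{upper} covers. If $\theta=\epsilon$, the last two terms cover it.

There are $O(1/\theta)=O(M)$ trial vectors. For each of them, Algorithm 1 solves at most $NLT$ semidefinite programs, and one evaluation of the probes takes at most $L$ products of $N\times N$ matrices. The number $\tau_+$ is never computed. So the running time is polynomial.
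\end{proof}

\begin{rem}
Since $D_*\le D_0$, $D_0\ge1$ and $\Phi_+(\epsilon\bA)\ge\epsilon/D_0$, the right side of \eqref{upper} is always $O(D_0^2\epsilon^{-2}\log(N/\delta))$. Even in the worst case, the factor $C_0/\delta$ in \eqref{old} is thus replaced by $\log(N/\delta)$, up to constants depending on $K$ and $b$.
\end{rem}

\subsection{Optimality of the channel estimate}

For the lower bound we hide the difference between two covariance matrices in a rare event. The next lemma finds the part that the two matrices can share.

\begin{lem}\label{common.lem}
Let $\bC_1,\bC_2\succeq\mu\bI$ be correlation matrices, where $\mu>0$, and put $\bB=(\bC_1-\bC_2)/2$. There is a matrix $\bC_\circ$ with $\mathbf 0\preceq\bC_\circ\preceq\bC_k$ such that the diagonal entries of $\bC_k-\bC_\circ$ are at most $\fn{\bB}+r(\bB)^2/\mu$, for $k=1,2$.
\end{lem}

\begin{proof}
Write $\bB=\mathbf W_1\mathbf W_2^\top$, where the rows of both factors have squared norm at most $\fn{\bB}$, and put $\mathbf X=(\mathbf W_1\mathbf W_1^\top+\mathbf W_2\mathbf W_2^\top)/2$. Since $\bB$ is symmetric,
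\[
\mathbf X\pm\bB=\tfrac12(\mathbf W_1\pm\mathbf W_2)(\mathbf W_1\pm\mathbf W_2)^\top\succeq\mathbf 0.
\]
Let $\bY=\mathbf X+\bB^2/\mu$, $\bar\bC=(\bC_1+\bC_2)/2$ and $\bC_\circ=\bar\bC(\bar\bC+\bY)^{-1}\bar\bC$. We use the identity
\[
\bar\bC(\bar\bC+\mathbf E)^{-1}\bar\bC=\bar\bC-\mathbf E+\mathbf E(\bar\bC+\mathbf E)^{-1}\mathbf E.
\]
With $\mathbf E=\pm\bB$ it gives $\bar\bC\bC_k^{-1}\bar\bC\preceq\bar\bC+\bY$. Hence $\bC_k^{-1}\preceq\bC_\circ^{-1}$, that is, $\bC_\circ\preceq\bC_k$. With $\mathbf E=\bY$ it gives $\bar\bC-\bC_\circ\preceq\bY$. The matrices $\bC_k$ and $\bar\bC$ have the same diagonal, and $Y_{ii}\le\fn{\bB}+r(\bB)^2/\mu$.
\end{proof}

\begin{thm}\label{lower.thm}
There is an absolute constant $c_2>0$ with the following property. For every nonsingular source covariance with connected source graph, every $0<\epsilon\le\lambda_-/14$ and every $0<\delta\le1/4$,
\begin{equation}\label{lower}
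M^*(\epsilon,\delta)\ge c_2\bigg(\frac{\log(1/\delta)}{\tau_-^2}+\frac{\log(1/\delta)}{\Phi_-(\epsilon\bA)^2}+\frac{\log(N/\delta)}{\epsilon^2}\bigg).
\end{equation}
\end{thm}

\begin{proof}
Fix an estimator that succeeds with $M$ observations. It is enough to bound $M$ below by each of the three terms. We specify a model by $g$, $\sigma$ and the normalized source $\xi$.

Let $\bC_1\ne\bC_2$ be correlation matrices bounded below by $(\lambda_-/2)\bI$, and take $\bB$ and $\bC_\circ$ from Lemma \ref{common.lem}. The diagonal entries of $\bC_k-\bC_\circ$ are at most $z=\min\{1,3\Phi_-(\bB)\}$. Put $p=z^2/2\le1/2$ and
\[
\xi^{(k)}=\mathbf z_0+p^{-1/2}\chi\,\mathbf z_k,\qquad k=1,2,
\]
where $\mathbf z_0\sim\mathcal N(\mathbf 0,\bC_\circ)$, $\mathbf z_k\sim\mathcal N(\mathbf 0,\bC_k-\bC_\circ)$ and $\chi\sim\mathrm{Bernoulli}(p)$ are independent. Then $\xi^{(k)}$ has mean zero and covariance $\bC_k$. Given $\chi$, each coordinate is a centered Gaussian, whose conditional variance has mean $1$ and variance at most $z^2/p=2$. Its fourth moment is therefore at most $3(1+2)\le K$.

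Suppose that two admissible models have Fourier-domain observations distributed as $\xi^{(1)}+\mathbf n$ and $\xi^{(2)}+\mathbf n$, with the same independent noise $\mathbf n$, and that no output satisfies \eqref{goal} for both. In the above coupling the two samples coincide with probability at least $(1-p)^M$, and then the estimator fails in one of the models. Thus $e^{-2pM}\le(1-p)^M\le2\delta$, and
\begin{equation}\label{twopoint}
M\ge\frac{\log(1/(2\delta))}{9\,\Phi_-(\bB)^2}\ge\frac{\log(1/\delta)}{18\,\Phi_-(\bB)^2}.
\end{equation}

\emph{The first term.} Let $S$ attain $\tau_-$, and let $\mathbf D$ be diagonal with entries $1$ on $S$ and $-1$ on $S^c$. Take $\bC_1=\bC$ and $\bC_2=\mathbf D\bC\mathbf D$. Compare the models
\[
(g,\sigma,\xi)=(\one,1,\xi^{(1)})\quad\text{and}\quad(\mathbf D\one,1,\mathbf D\xi^{(2)}).
\]
Both sources have covariance $\bC$, and the two sign patterns differ by more than a global sign. The matrix $\bB$ consists of the blocks $\bA[S,S^c]$ and $\bA[S^c,S]$. Factorizing them in orthogonal subspaces shows that $\Phi_-(\bB)=\tau_-$. Now apply \eqref{twopoint}.

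\emph{The second term.} Put $\kappa=1+3\epsilon\le b$. Then $\kappa^2-1\le7\epsilon\le\lambda_-/2$ and $\kappa(1-\epsilon)>1+\epsilon$. Take $\bC_1=\kappa^2\bC-(\kappa^2-1)\bI$ and $\bC_2=\bC$. With an independent standard Gaussian vector $\mathbf z$, compare
\[
(g,\sigma,\xi)=\big(\kappa\one,\ 1,\ \kappa^{-1}(\xi^{(1)}+\sqrt{\kappa^2-1}\,\mathbf z)\big)\quad\text{and}\quad(\one,\kappa,\xi^{(2)}).
\]
Both sources have covariance $\bC$, and the fourth moment computation above applies to both. The observations are distributed as $\xi^{(k)}+\mathcal N(\mathbf 0,\kappa^2\bI)$. Here $\bB=(\kappa^2-1)\bA/2$, so $\Phi_-(\bB)\le13\,\Phi_-(\epsilon\bA)$. Again apply \eqref{twopoint}.

\emph{The third term.} Let $\xi\sim\mathcal N(\mathbf 0,\bC)$ and $\sigma=1$. Let $P_0$ be the law of the sample for $g=\one$, and $P_i$ its law for $g=\one+3\epsilon\mathbf e_i$. Revealing the sources can only increase the divergence, so $\operatorname{KL}(P_i\|P_0)\le9M\epsilon^2/2$. The events $E_0,\ldots,E_N$ on which the output satisfies \eqref{goal} for the respective channels are disjoint. Hence some $i\ge1$ has $P_0(E_i)\le\delta/N$, while $P_i(E_i)\ge3/4$. Since $N/\delta\ge8$, the data processing inequality gives
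\[
\tfrac92M\epsilon^2\ge\tfrac34\log(N/\delta)-\log2\ge\tfrac5{12}\log(N/\delta).\qedhere
\]
\end{proof}

\begin{rem}
We have $\Phi_+\le\Phi_-\le(\lambda_+/\lambda_-)\Phi_+$. So if $\lambda_+/\lambda_-$ is bounded, the last two terms of \eqref{upper} and \eqref{lower} agree up to constants, and the first terms agree up to $O(\log^{22}(2N))$. For ill-conditioned $\bC$ our bounds may differ by a further factor $(\lambda_+/\lambda_-)^2$, and we leave this gap open. Both gaps disappear at high accuracy. For every nonsingular $\bC$ and all $\epsilon$ below a threshold depending on $\bC$, we have $\Phi_\pm(\epsilon\bA)=\epsilon\fn{\bA}$ and $\epsilon^{-2}\ge D_*^2$, so
\[
M^*(\epsilon,\delta)\asymp\epsilon^{-2}\big(\fn{\bA}^{-2}\log(1/\delta)+\log(N/\delta)\big).
\]
\end{rem}

\subsection{Blind deconvolution of the source signals}

As in \cite{Zare2025}, we reconstruct the sources by inserting the estimated channel into the Wiener filter of each frequency. The blind reconstruction and the Wiener reconstruction with the true channel have the GFTs
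\[
\widehat{\widetilde x}_m(i)=\frac{\gamma_M(i)\Cx(i,i)}{\widetilde v_i}\,\widehat y_m(i)
\quad\text{and}\quad
\widehat x_{m,W}(i)=\frac{\gamma(i)\Cx(i,i)}{g_i^2+\sigma^2}\,\widehat y_m(i).
\]
The event constructed for Theorem \ref{main.thm} includes \eqref{variance}. On it, the ratios $\gamma_M(i)/(s_0\gamma(i))$ and $\widetilde v_i/(g_i^2+\sigma^2)$ both lie in $[1-\epsilon,1+\epsilon]$. Therefore, under \eqref{upper} and with probability at least $1-\delta$,
\[
\|\widetilde{\mathbf x}_m-s_0\mathbf x_{m,W}\|_2\le3\epsilon\|\mathbf x_{m,W}\|_2\quad\text{for all }1\le m\le M.
\]

\section{Demonstrations}\label{demo.sec}

We evaluate the bounds on three families of sources. In each, the spectrum of $\bC$ lies in $[1/2,3/2]$. We take $\delta=1/4$ and $\epsilon\le1/28$. For a matrix $\mathbf W$, write
\[
\mathcal B(\mathbf W)=\begin{pmatrix}\mathbf 0&\mathbf W\\ \mathbf W^\top&\mathbf 0\end{pmatrix},
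\]
so that $\fn{\mathcal B(\mathbf W)}=\fn{\mathbf W}$. An all-one matrix has factorization norm $1$. A Hadamard matrix of order $n$ has factorization norm $\sqrt n$: the upper bound comes from $\mathbf W=\mathbf W\bI$, and the lower bound from \eqref{dual} with uniform $p,q$ and $\mathbf O=\mathbf W/\sqrt n$.

\subsection{Sources with many weak correlations}

Let $N=2n$ and $\bA=\mathcal B(\mathbf W)/(2\sqrt n)$, where $\mathbf W$ is a Hadamard matrix. Then $D_0=D_*=2\sqrt n$ and $\fn{\bA}=1/2$.

In every cut, some vertex has at least $n/2$ neighbors on the other side. Indeed, we may assume that $S$ contains at least half of the first $n$ vertices. If one of the last $n$ vertices lies outside $S$, it has this property. Otherwise every vertex outside $S$ has it. Hence $r(\bA[S,S^c])^2\ge1/8$ and $\tau_+\ge1/12$. Theorem \ref{main.thm} gives
\[
M^*\lesssim\log^{22}(2N)+\epsilon^{-2}\log N,
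\]
whereas \eqref{old} is of order $C_0N\epsilon^{-2}$.

\subsection{Star-shaped source graphs}

Let $N=n+1$ and $\bA=\mathcal B(\one^\top)/(2\sqrt n)$, so that one frequency is correlated with all the others. Then $D_*=2\sqrt n$, $\fn{\bA}=1/(2\sqrt n)$ and $r(\bA)=1/2$. For $\epsilon\le(n\log N)^{-1/4}$, Theorems \ref{main.thm} and \ref{lower.thm} give
\[
M^*\asymp\min\{\epsilon^{-4},\,n\epsilon^{-2}\}.
\]
So the optimal error decays like $M^{-1/4}$ for $N\log N\ll M\ll N^2$, and like $\sqrt{N/M}$ beyond that range.

\subsection{Correlations that differ only in sign}\label{pattern.sec}

Let $N=2n$, $\bA=\mathcal B(\mathbf W)/(2n)$ and $\epsilon\le1/n$, where $\mathbf W$ is an $n\times n$ matrix with entries $\pm1$. Then $D_*=2n$ and $\Phi_\pm(\epsilon\bA)\asymp\epsilon\fn{\mathbf W}/n$. The two theorems give
\[
M^*\asymp\begin{cases}n^2\epsilon^{-2}&\text{if $\mathbf W$ is the all-one matrix},\\ n\epsilon^{-2}&\text{if $\mathbf W$ is a Hadamard matrix}.\end{cases}
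\]
The two sources have the same absolute correlations. Consequently no function of the weights $|A_{ij}|$, such as $D_0$, a minimum cut or a spectral gap, can determine $M^*$ even up to logarithmic factors.

\appendix

\section{Weighted empirical covariances of the noisy observations}

\begin{proof}[Proof of Proposition \ref{bilinear.prop}]
Put $\beta=4b^2\sqrt K$ and $z_i=\widehat y(i)/\bar g_i$. Since $\bar g_i\ge1$, Assumption \ref{ass} gives
\begin{equation}\label{moments}
\E z_i^4\le\beta^2,\qquad\E zz^\top\preceq\beta\lambda_+\bI,\qquad\E z_iz_j=s_ih_is_jh_jA_{ij}\quad(i\ne j).
\end{equation}
We show that $m_0\ge(2\beta)^4\Phi_+(\omega\bB)^{-2}$ suffices. Write $\operatorname{av}$ for the average over the batch.

\emph{Case 1: $\Phi_+(\omega\bB)=\omega\fn{\bB}$.} Take a maximizer $(p,q,\mathbf O)$ in \eqref{dual}, and put $Q_{ij}=\sqrt{p_iq_j}\,O_{ij}/\fn{\bB}$ and $\bF=\mathbf Q\circ\bB$. Then $\one^\top\bF\one=1$. An optimal factorization $B_{ij}=\langle\mathbf a_i,\mathbf a_j'\rangle$ gives
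\[
|u^\top\bF v|=\frac1{\fn{\bB}}\Big|\sum_{i,j}O_{ij}\big\langle\sqrt{p_i}\,u_i\mathbf a_i,\sqrt{q_j}\,v_j\mathbf a_j'\big\rangle\Big|\le\|u\|_p\|v\|_q.
\]
In particular, the functional $v\mapsto\one^\top\bF v$ has norm at most one on $L^2(q)$, and it equals one at the unit vector $\one$. By the equality case of the Cauchy--Schwarz inequality, it is $v\mapsto q^\top v$. This proves \eqref{F}.

Set $\widetilde F_{ij}=Q_{ij}\operatorname{av}(z_iz_j)$ for $i\ne j$, and $\widetilde F_{ii}=0$ for $i\in I\cap J$. Since $\bA$ has zero diagonal, $\E\widetilde\bF=\boldsymbol\Delta\bF\boldsymbol\Delta$. For one observation, the sum $\sum_{i,j}u_iQ_{ij}z_iz_jv_j$ and its part with $i=j$ are each at most $\|u\circ z\|_p\|v\circ z\|_q/\fn{\bB}$ in absolute value. Since $\E z_i^2z_j^2\le\beta^2$,
\[
\E\|u\circ z\|_p^2\|v\circ z\|_q^2\le\beta^2\|u\|_p^2\|v\|_q^2.
\]
So the left side of \eqref{Ftilde} is at most $2\beta\|u\|_p\|v\|_q/(\sqrt{m_0}\,\fn{\bB})\le\omega\|u\|_\infty\|v\|_q$.

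\emph{Case 2: $\Phi_+(\omega\bB)=\omega^2r^2/\lambda_+$, where $r=r(\bB)$ is the norm of row $i$.} Put $q_j=B_{ij}^2/r^2$. Let $\bF$ have row $i$ equal to $q^\top$ and all other rows zero. Then \eqref{F} holds. Let $R=\beta^{1/2}m_0^{1/4}$, and let $\bar z_i$ equal $z_i$ if $|z_i|\le R$ and $0$ otherwise. Set $\widetilde F_{ij}=r^{-2}B_{ij}\operatorname{av}(\bar z_iz_j)$, with all other rows zero.

With $\ell=r^{-2}\sum_jB_{ij}v_jz_j$, \eqref{moments} gives
\[
u^\top(\widetilde\bF-\boldsymbol\Delta\bF\boldsymbol\Delta)v=u_i\big(\operatorname{av}(\bar z_i\ell)-\E z_i\ell\big)
\quad\text{and}\quad\|\ell\|_{L^2}\le\sqrt{\beta\lambda_+}\,\|v\|_q/r.
\]
The bias of $\operatorname{av}(\bar z_i\ell)$ is at most $\|z_i-\bar z_i\|_{L^2}\|\ell\|_{L^2}\le\beta\|\ell\|_{L^2}/R$, and its standard deviation is at most $R\|\ell\|_{L^2}/\sqrt{m_0}$. Their sum is at most
\[
2\beta m_0^{-1/4}\sqrt{\lambda_+}\,\|v\|_q/r\le\omega\|v\|_q,
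\]
which proves \eqref{Ftilde}.

\emph{Case 3: as in Case 2, but $r$ is the norm of column $j$.} Put $p_i=B_{ij}^2/r^2$ and $q=\mathbf e_j$. Let $\bF$ have column $j$ equal to $p$ and all other columns zero, so that \eqref{F} holds. The construction of Case 2, with rows and columns exchanged, has error at most $\omega\|u\|_p|v_j|\le\omega\|u\|_\infty\|v\|_q$.
\end{proof}

\end{document}
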